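# A note on variable weights in split convex feasibility problems with two or more operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the weights in the Masad–Reich algorithm vary above a nonincreasing bound $\varepsilon_n$. Symmetry of the sets guarantees strong convergence for every number of constraints if and only if $\sum\varepsilon_n^{1/2}/n=\infty$. Two linear constraints already allow divergence if $\sum\varepsilon_n^{1/3}/n<\infty$. For $\varepsilon_n\asymp(\log n)^{-\alpha}$, the iterates can follow Hundal's curve arbitrarily closely with three linear constraints exactly when $\alpha>2$, but with two exactly when $\alpha>3$.

*2020 Mathematics Subject Classification.* 47H09, 47N10, 90C25.

*Key words and phrases.* Hilbert space, Hundal's example, split feasibility problem, strong convergence, symmetric set, variable weights.

---

Consider a real Hilbert space $H$, a nonempty closed convex set $\Omega\subset H$ and $m$ constraints. The $j$th constraint consists of a nonempty closed convex subset $Q_j$ of a real Hilbert space $H_j$ and a linear operator $T_j:H\to H_j$, scaled so that $\|T_j\|\le1$. The *multiple-set split convex feasibility problem* asks for a point $x^*$ with

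$$x^*\in\Omega\quad\text{and}\quad T_jx^*\in Q_j,\quad 1\le j\le m. \tag{1}$$

The problem originates in [6]. Its Hilbert space form with several operators is due to Masad and Reich [10]. We study their algorithm with weights that may change at each step:

$$x_{n+1}=P_\Omega\Big[x_n-s\sum_{j=1}^m w_{j,n}T_j^*(I-P_{Q_j})T_jx_n\Big],\quad n=0,1,2,\dots. \tag{2}$$

Here $s\in(0,2)$ is fixed, $w_{j,n}\ge0$, $\sum_jw_{j,n}=1$, and $P$ stands for the nearest point projection.

Call the problem *symmetric* if $\Omega=-\Omega$ and $Q_j=-Q_j$ for all $j$. Call it *homogeneous* if $\Omega=H$ and $Q_j=\{0\}$ for all $j$. For symmetric problems and constant positive weights, the iterates converge strongly [10, Theorem 8]. The proof relies on a theorem about the powers of a single odd mapping [2], so it says nothing about variable weights. We ask how small such weights may become.

In finite dimensions, simultaneous projections only require that each set receive an infinite total weight [1]. In Hilbert space the closest results concern products of orthogonal projections, that is, weights equal to $0$ or $1$. Sakai [13] proved strong convergence for quasi-periodic orders. Melo, da Cruz Neto and de Brito [11] treated the larger class of quasi-normal orders. In these, disjoint blocks of a fixed length containing all the indices begin at times whose reciprocals have an infinite sum [14, Proposition 2.1]. Divergent products were constructed by Paszkiewicz [12] and, with three subspaces, by Kopecká and Müller [8] (see also [9]). A perturbation of these examples allows positive weights with a summable lower bound. We know of no earlier example with slowly decaying weights.

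The orbits in [9], like those in Hundal's example [7], stay close to the curve

$$\gamma(k+t):=\cos(\pi t/2)\,e_k+\sin(\pi t/2)\,e_{k+1},\quad 0\le t\le1,\quad k=0,1,\dots,$$

where $(e_k)$ is an orthonormal sequence. We say that $(x_n)$ *follows Hundal's curve within* $\eta$ if, for some such $\gamma$, there are numbers $0\le t_0\le t_1\le\cdots$ with

$$t_n\to\infty,\quad t_{n+1}-t_n\to0\quad\text{and}\quad |x_n-\gamma(t_n)|\le\eta\ \text{ for all }n.$$

If $\eta\le1/2$, then $(x_n)$ has no strongly convergent subsequence.

Fix a nonincreasing sequence $(\varepsilon_n)_{n\ge0}$ in $(0,1/3]$. We call the weights *admissible* if $w_{j,n}\ge\varepsilon_n$ for all $j$ and $n$.

**Theorem 1.** (a) *If $\sum_{n\ge1}\varepsilon_n^{1/2}/n=\infty$, then for every symmetric problem, all admissible weights and every $x_0$, the sequence (2) converges strongly to a solution of (1).*

(b) *If $\sum_{n\ge1}\varepsilon_n^{1/2}/n<\infty$, then for each $\eta>0$ there are a homogeneous problem in $\ell^2$ with three Hilbert–Schmidt operators, admissible weights and a point $x_0$ such that the sequence (2) follows Hundal's curve within $\eta$.*

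Products of two orthogonal projections always converge strongly. Two operators do admit counterexamples, but a different exponent appears.

**Theorem 2.** (a) *If $\sum_{n\ge1}\varepsilon_n^{1/3}/n<\infty$, then the conclusion of Theorem 1(b) holds with two operators instead of three.*

(b) *There is an absolute constant $\eta_0>0$ with the following property. If $\varepsilon_n\ge c(\log(n+2))^{-3}$ for some $c>0$ and all $n$, then no sequence (2) generated by a homogeneous problem with two operators and admissible weights follows Hundal's curve within $\eta_0$.*

We begin with an estimate modeled on Bruck's argument for even functionals [5]. Set

$$v_{j,n}:=(I-P_{Q_j})T_jx_n,\qquad a_n:=\Big(\sum_jw_{j,n}|v_{j,n}|^2\Big)^{1/2}.$$

**Lemma 3.** *If the problem is symmetric, then $(|x_n|)$ is nonincreasing, $\sum a_n^2<\infty$, and there is a summable sequence of numbers $h_i\ge0$ such that*

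$$|\langle x_i-x_{i+1},x_n\rangle|\le h_i+s\sum_jw_{j,i}|v_{j,i}||v_{j,n}|,\quad i\ge0,\ n\ge1. \tag{3}$$

*For admissible weights, the right-hand side is at most $h_i+s\varepsilon_n^{-1/2}a_ia_n$. For a homogeneous problem, $h_i=0$.*

*Proof.* If $Q$ is closed, convex and symmetric, then

$$|\langle y-P_Qy,q\rangle|\le\langle y-P_Qy,P_Qy\rangle\quad\text{for all }y\text{ and all }q\in Q. \tag{4}$$

Let $y_i$ be the point in brackets in (2) at step $i$, and put

$$h_i:=\langle y_i-x_{i+1},x_{i+1}\rangle+s\sum_jw_{j,i}\langle v_{j,i},P_{Q_j}T_jx_i\rangle\ge0.$$

We have $x_i-x_{i+1}=(y_i-x_{i+1})+s\sum_jw_{j,i}T_j^*v_{j,i}$. Since $x_n\in\Omega$ and $T_jx_n-v_{j,n}\in Q_j$, inequality (3) follows from (4). Expanding squares and using $|x_i-y_i|\le sa_i$, we also get

$$|x_i|^2-|x_{i+1}|^2\ge s(2-s)a_i^2+2h_i.$$

This gives the assertions on monotonicity and summability. Finally, $\sum_jw_{j,i}|v_{j,i}|\le a_i$, and $|v_{j,n}|\le\varepsilon_n^{-1/2}a_n$ for admissible weights. □

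*Proof of Theorem 1(a).* Put $\rho_n:=\varepsilon_n^{-1/2}a_n\big(1+\sum_{i<n}a_i\big)$. Since $(a_n)\in\ell^2$, the inequalities of Hardy and Cauchy–Schwarz give $\sum_{n\ge1}\rho_n\varepsilon_n^{1/2}/n<\infty$. Hence $\liminf\rho_n=0$. By Lemma 3, for $n'<n$,

$$\begin{aligned}|x_{n'}-x_n|^2&=|x_{n'}|^2-|x_n|^2-2\langle x_{n'}-x_n,x_n\rangle\\&\le|x_{n'}|^2-|x_n|^2+2\sum_{i\ge n'}h_i+2s\rho_n.\end{aligned}\tag{5}$$

Comparing any two late iterates with a still later one for which $\rho_n$ is small, we see that $(x_n)$ is a Cauchy sequence. Its limit solves (1) because $|v_{j,n}|\le\rho_n$. □

For the examples it will suffice to construct an approximate orbit, in a sense reminiscent of the Brezis–Ekeland principle [4].

**Lemma 4.** *Let the problem be homogeneous and the weights positive. Suppose that $z_0=x_0$ and $z_{n+1}=z_n+\sum_jT_j^*\xi_{j,n}+\zeta_n$. Put*

$$\Gamma_n:=\sum_jw_{j,n}|T_jz_n|^2+\sum_j|\xi_{j,n}|^2/w_{j,n}. \tag{6}$$

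*Then $\sup_n|x_n-z_n|\le C_s\big(\sum_n\Gamma_n\big)^{1/2}+\sum_n|\zeta_n|$, where $C_s$ depends only on $s$.*

*Proof.* Fix $n$ and omit it from $w_{j,n}$ and $\xi_{j,n}$. Set $A_j:=T_jx_n+\xi_j/(sw_j)$ and $B_j:=T_jz_n+\xi_j/(sw_j)$. Then

$$\begin{aligned}|x_{n+1}-z_{n+1}+\zeta_n|^2&=\Big|x_n-z_n-s\sum_jw_jT_j^*A_j\Big|^2\\&\le|x_n-z_n|^2+s\sum_jw_j\big(2\langle A_j,B_j\rangle-(2-s)|A_j|^2\big)\\&\le|x_n-z_n|^2+\frac{s}{2-s}\sum_jw_j|B_j|^2\le|x_n-z_n|^2+C_s^2\Gamma_n.\end{aligned}$$

The assertion follows by induction and Minkowski's inequality. □

We call $\Gamma_n$ the *cost* of step $n$, and $\zeta_n$ its *jump*.

We now construct the operators for Theorems 1(b) and 2(a) together. Two ideas come from [12] and [8]: a vector is turned through many small angles, and separated time scales allow a few operators to imitate many. To do this fast enough, we encode $K$ angles by $2\log_2K$ linear equations. We attach to each equation a switch which responds only to its own pattern of weights.

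Let $(m,\mu)$ be $(3,2)$ or $(2,3)$, and assume that $\sum\varepsilon_n^{1/\mu}/n<\infty$. Equivalently, $\sum_k\varepsilon_{2^k}^{1/\mu}<\infty$. Put $K_1:=1$. Let $K_k:=2K_{k-1}$ if this number is at most $\min\{k^2,\varepsilon_{2^k}^{-1/\mu}\}$, and let $K_k:=K_{k-1}$ otherwise. Then

$$K_k\le k^2,\qquad\varepsilon_{2^k}\le K_k^{-\mu},\qquad K_k\le K_{k+1}\le2K_k,\qquad\sum_k1/K_k<\infty. \tag{7}$$

Indeed, the indices at which doubling occurs contribute at most $1$ to the last sum. For the other $k>1$ we have $1/K_k<2\max\{k^{-2},\varepsilon_{2^k}^{1/\mu}\}$.

The approximate orbit will pass from $e_k$ to $e_{k+1}$ in *stage* $k$, where $k\ge k_0$ and $k_0$ is large. The letter $C$, also in exponents, denotes absolute constants. Within stage $k$ we write $K=K_k=2^D$ and $\lambda=K^{\mu-2}$. All the vectors $e_k$, $f_{k,l}$, $g_b$, $g_b'$ below are distinct members of an orthonormal basis of $H=\ell^2$.

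Let $X_k$ be the span of $e_k$, $e_{k+1}$ and $f_{k,1},\dots,f_{k,D-1}$. Put $p_0:=e_{k+1}$, $p_l:=K^2f_{k,l}$ for $0<l<D$, and $p_D:=0$. For $1\le l\le D$ and $\omega\in\{0,1\}$, define

$$d_{l,\omega}:=p_{l-1}-p_l-\omega2^{-l}(e_k+e_{k+1}),\qquad b_{l,\omega}:=3^{l/2}4^{-k}d_{l,\omega}.$$

The $2D$ vectors $b_{l,\omega}$ are the *links* of stage $k$. The links of stages $k-1$, $k$ and $k+1$ are called *nearby*. There are fewer than $k$ of them, and all other links are orthogonal to $X_k$.

Assign to each link $b$ of stage $k$ a power of two $M_b$. Choose the exponents at mutual distances at least $\sqrt k$, in $[k/8,k/4]$ if $k$ is even and in $[k/2,k]$ if $k$ is odd. This is possible because $D\le2\log_2k$. Put $M_b':=4^k/M_b\ge M_b$. Each nearby link $b'\ne b$ then satisfies exactly one of the conditions

$$\text{(I)}\quad M_{b'}\le2^{-\sqrt k}M_b,\qquad\qquad\text{(II)}\quad M'_{b'}\le4\cdot2^{-\sqrt k}M'_b. \tag{8}$$

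Split each link $b$ into three *rows*, $b=r_1+r_2+r_3$, where

$$r_1:=b-\frac{g_b}{\sqrt{M_b}},\qquad r_2:=\frac{g_b}{\sqrt{M_b}}-\frac{g_b'}{\sqrt{M_b'}},\qquad r_3:=\frac{g_b'}{\sqrt{M_b'}}.$$

The row $r_i$ has *class* $i$ and *coefficient* $c_i:=\lambda^{3-i}$. We assign it to operator number $j(i)$, where $j(i):=i$, except that $j(3):=1$ when $m=2$. Define $T_jz\in\ell^2$ to have one coordinate $\sqrt c\,\langle r,z\rangle$ for each row $r$, of any stage, assigned to $j$; here $c$ is the coefficient of $r$. The squared Hilbert–Schmidt norm of $T_j$ is at most $\sum_{k\ge k_0}k^C2^{-k/8}\le1$.

We call $\langle r,z\rangle$ the *residual* of $r$. The three residuals of a link $b$ are

$$\langle b,z\rangle-y_b,\quad y_b-y_b',\quad y_b',\qquad\text{where}\quad y_b:=\frac{\langle g_b,z\rangle}{\sqrt{M_b}},\quad y_b':=\frac{\langle g_b',z\rangle}{\sqrt{M_b'}}.$$

We use two kinds of steps, both admissible. In a *neutral* step all weights equal $1/m$. In a step of *type* $i$, each operator other than $T_{j(i)}$ has weight $\varepsilon_n$, and $T_{j(i)}$ has the remaining weight, which is at least $1/3$.

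The next lemma is the heart of the construction. It says that we can move along one link while the other links are charged only a fraction of order $K^{-2}$.

**Lemma 5.** *Let $z\in X_k$, let $b$ be a link of stage $k$, let $q\in\mathbb R$, and let $N$ be a power of two with $8^k/K\le N\le8^k$. Put $V_{b'}:=\langle b',z\rangle$ and $V:=(\sum_{b'}V_{b'}^2)^{1/2}$. Starting at any time $n\ge2^k$, one can pass from $z$ to $z+qNb$ in finitely many steps, without jumps, at a total cost of at most*

$$CN\big(q^2+V_b^2+K^{-2}V^2\big).$$

*All intermediate points lie within $k^C2^k(|q|+V)$ of $z$.*

*Proof.* Write $M=M_b$ and $M'=M_b'$, and let $r_1,r_2,r_3$ be the rows of $b$. In each step of type $i$ we add $qc_ir_i$. These steps are arranged in $N/M'$ cycles. A cycle begins with $M'/M$ repetitions of the pair

$$\text{a run of }M/c_1\text{ steps of type 1},\qquad\text{a run of }M/c_2\text{ steps of type 2},$$

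and it ends with a run of $M'$ steps of type 3. All these numbers are integers. There are $N/c_i$ steps of type $i$ in all, so the total displacement is $qNb$. The second sum in (6) contributes at most $3q^2c_i$ for a step of type $i$, and hence at most $9Nq^2$ altogether.

Between the runs we insert neutral steps which set the switches. A nearby link $b'$ is in *position* 1, 2 or 3 if $(y_{b'},y'_{b'})$ equals $(0,0)$, $(V_{b'},0)$ or $(V_{b'},V_{b'})$, respectively. Initially all links are in position 1. Before the first run we put $b$ in position 3, and after the last run we return all links to position 1. The other nearby links are kept in the following positions, according to (8).

| | type 1 | type 2 | type 3 |
|---|---|---|---|
| case (I) | 2 | 1 | 2 |
| case (II) | 3 | 3 | 2 |

To change $y_{b'}$ by $\pm V_{b'}$, we take $M_{b'}$ neutral steps, each adding $\pm V_{b'}$ times the sum of the last two rows of $b'$. To change $y'_{b'}$ by $\pm V_{b'}$, we take $M'_{b'}$ neutral steps, each adding $\pm V_{b'}$ times its last row.

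In case (I), only $y_{b'}$ changes between runs, and it does so at most $3N/M$ times. In case (II), only $y'_{b'}$ changes, at most $2N/M'$ times. The initial and final settings take at most $Ck4^k$ steps. By (8), the number of neutral steps is therefore at most $k^C2^{-\sqrt k}N$.

We next determine the residuals. At any moment, the steps of types 1, 2 and 3 have added $q(\sigma_1r_1+\sigma_2r_2+\sigma_3r_3)$, where

$$0\le\sigma_1\le N,\qquad0\le\sigma_1-\sigma_2\le M,\qquad0\le\sigma_2-\sigma_3\le M'.$$

Moreover, $\sigma_1=\sigma_2$ during steps of type 3. The component $q\sigma_1b$ of this vector adds to each nearby residual of class 1 a *drift* of size at most $k^C2^{-k}|q|$. Apart from the drift, the following statements hold during the runs.

- A link $b'\ne b$ in position $i$ has residual $V_{b'}$ in class $i$ and zero in the other classes.
- The residuals of $b$ are bounded by $|V_b|+|q|$. Its residual of class 1 is $q(\sigma_1-\sigma_2)/M$, which vanishes during steps of type 3.

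During neutral steps all residuals are bounded by $C(|q|+V)$, so each such step costs at most $k^C(q^2+V^2)$. For large $k$, their total cost is at most $NK^{-2}(q^2+V^2)$.

Consider a nearby row of class $i'$ whose residual is bounded by $R$ during the steps of type $i$. By (7), its coefficient is at most $4c_{i'}$, and $\varepsilon_n\le1/(\lambda K^2)$. Its contribution to the first sum in (6) over these steps is thus at most $4NR^2E_{i'i}$, where

$$E_{i'i}:=\begin{cases}\lambda^{i-i'}&\text{if }j(i')=j(i),\\ \lambda^{i-i'-1}K^{-2}&\text{otherwise.}\end{cases}$$

For $m=3$ and $m=2$, respectively, this matrix is

$$\begin{pmatrix}1&K^{-2}&K^{-2}\\K^{-2}&1&K^{-2}\\K^{-2}&K^{-2}&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&K^{-2}&K^{2}\\K^{-4}&1&K^{-2}\\K^{-2}&K^{-4}&1\end{pmatrix}.$$

We may treat the drift separately at the price of a factor of $2$. It contributes at most $k^C4^{-k}Nq^2\le Nq^2$. By the table, the links $b'\ne b$ involve only entries not exceeding $K^{-2}$, so they contribute at most $CNK^{-2}V^2$. The link $b$ does not involve $E_{13}$, so it contributes at most $CN(q^2+V_b^2)$. This proves the bound on the cost.

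The bound on the distance follows from $N|b|\le k^C2^k$ and from $M_{b'}\le M'_{b'}\le4^{k+1}$ for nearby links. □

*Proof of Theorems 1(b) and 2(a).* Begin stage $k$ by resting at $e_k$ for $2^k$ neutral steps, so that $n\ge2^k$ afterwards. For $\theta=0,1/K,\dots,1$, let $u_\theta$ be the unit vector in the direction of $(1-\theta)e_k+\theta e_{k+1}$. We pass from $u_0=e_k$ to $u_1=e_{k+1}$ in $K$ moves.

Consider the move from $u_\theta$ to $u_{\theta+1/K}$, and write $\theta=\sum_{l=1}^D\omega_l2^{-l}$ with $\omega_l\in\{0,1\}$. The vector

$$\nu:=\sum_{l=1}^Dd_{l,\omega_l}=(1-\theta)e_{k+1}-\theta e_k$$

is orthogonal to $u_\theta$, and $|\nu|\ge1/\sqrt2$. Hence there is a number $\tau$ with

$$|\tau|\le C/K\quad\text{and}\quad|u_{\theta+1/K}-u_\theta-\tau\nu|\le C/K^2.$$

Add to $u_\theta$ a combination of the $f_{k,l}$ to obtain a point $\hat u$ with

$$\langle p_l,\hat u\rangle=\langle e_k+e_{k+1},u_\theta\rangle\sum_{l'>l}\omega_{l'}2^{-l'},\quad0<l<D.$$

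This identity holds automatically for $l=0$ and $l=D$. Therefore $\langle d_{l,\omega_l},\hat u\rangle=0$ for all $l$. Also, $|\hat u-u_\theta|\le K^{-2}$.

The move starts with a jump from $u_\theta$ to $\hat u$. It continues with $2^k$ rounds. In each round we add successively the vectors $2^{-k}\tau d_{l,\omega_l}$, $l=1,\dots,D$, using Lemma 5 with

$$b=b_{l,\omega_l},\qquad N=2^{-l}8^k,\qquad q=\tau(4/3)^{l/2}4^{-k}.$$

The move ends with a jump from $\hat u+\tau\nu$ to $u_{\theta+1/K}$. Both jumps are made in neutral steps.

Each point $z\in X_k$ to which Lemma 5 is applied lies within $k^C2^{-k}$ of the segment $[\hat u,\hat u+\tau\nu]$. For any $v$ in the span of $e_k$ and $e_{k+1}$, the vectors $d_{l',\omega}$ of every stage satisfy $|\langle d_{l',\omega},v\rangle|\le C2^{-l'}|v|$. Those of other stages are orthogonal to the $f_{k,l}$. Consequently,

$$|\langle d_{l,\omega_l},z\rangle|\le C2^{-l}/K,\qquad\text{and}\qquad|\langle d_{l',\omega},z\rangle|\le C2^{-l'}\ \text{ for all nearby links}.$$

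Thus $V_b^2\le C16^{-k}K^{-2}$ and $V^2\le C16^{-k}\sum_{l'}(3/4)^{l'}\le C16^{-k}$. The $l$th application of Lemma 5 in a round therefore costs at most $C(2/3)^l2^{-k}K^{-2}$. Summing over $l$, the $2^k$ rounds and the $K$ moves gives $C/K$.

The $2^k+2K$ remaining steps cost at most $k^C16^{-k}$ each. So the cost of stage $k$ is at most $C/K_k$, and so is the sum of the norms of its jumps.

Throughout a move, $|z_n-u_\theta|\le C/K+k^C2^{-k}$ by the last assertion of Lemma 5. Define $t_n$ by $\gamma(t_n)=u_\theta$ during this move, and by $t_n=k$ during the rest at $e_k$. Then $(t_n)$ is nondecreasing and unbounded, and its increments tend to zero. With $x_0=e_{k_0}$, Lemma 4 yields

$$\sup_n|x_n-\gamma(t_n)|\le CC_s\Big(\sum_{k\ge k_0}1/K_k\Big)^{1/2}+C\sum_{k\ge k_0}1/K_k.$$

By (7), this is less than $\eta$ if $k_0$ is large enough. □

We now explain why two operators behave differently from three. Let $x(\cdot)$ be the piecewise affine curve with $x(n)=x_n$, and put

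$$\Phi(\tau_1,\tau_2,\tau_3):=\big(\langle x(\tau_1),x(\tau_2)\rangle,\ \langle x(\tau_2),x(\tau_3)\rangle,\ \langle x(\tau_3),x(\tau_1)\rangle\big).$$

**Lemma 6.** *Let the problem be homogeneous with $m=2$, and let the weights be admissible. For integers $0\le n'<n''$, the Lebesgue measure of $\Phi([n',n'']^3)$ is at most*

$$\frac{2s^3}{\varepsilon_{n''}}\Big(\sum_{n'\le n<n''}a_n^2\Big)^3.$$

*Proof.* Put $G_n:=\sum_jw_{j,n}T_j^*T_j$. For $0\le t\le1$, we have $x(n+t)=(I-tsG_n)x_n$. The operator $I-tsG_n$ has norm at most $1$ and commutes with $G_n^{1/2}$. Hence

$$\sum_jw_{j,n}|T_jx(n+t)|^2\le a_n^2.$$

Let $n_i<\tau_i<n_i+1$, where $n'\le n_i<n''$ for $i=1,2,3$. Set

$$\kappa_{il}:=\langle x'(\tau_i),x(\tau_l)\rangle,\qquad W_{il}:=\max_{j=1,2}\frac{w_{j,n_i}}{w_{j,n_l}}.$$

By the Cauchy–Schwarz inequality, $|\kappa_{il}|\le sa_{n_i}a_{n_l}W_{il}^{1/2}$. The Jacobian determinant of $\Phi$ is

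$$\kappa_{12}\kappa_{23}\kappa_{31}+\kappa_{13}\kappa_{32}\kappa_{21}.$$

Since there are only two operators, two of the three maxima $W_{12},W_{23},W_{31}$ are attained at the same $j$. Their product reduces to a single ratio of weights, so $W_{12}W_{23}W_{31}\le\varepsilon_{n''}^{-2}$. The same holds for the opposite cycle. Thus the absolute value of the Jacobian is at most $2s^3\varepsilon_{n''}^{-1}a_{n_1}^2a_{n_2}^2a_{n_3}^2$. The area formula completes the proof. □

*Proof of Theorem 2(b).* Take one point of Hundal's curve before the corner $e_k$ and two points after it, at angular distances $\varphi_1,\varphi_2,\varphi_3\in(0,\pi/2)$ from $e_k$. Their inner products form the vector

$$\Phi_0(\varphi):=\big(\cos\varphi_1\cos\varphi_2,\ \cos(\varphi_2-\varphi_3),\ \cos\varphi_1\cos\varphi_3\big).$$

The Jacobian of $\Phi_0$ is $\sin\varphi_1\cos\varphi_1\sin^2(\varphi_2-\varphi_3)$. Hence $\Phi_0$ has a continuous right inverse $\Psi$ on some closed ball $B(y_0,2\rho)\subset\mathbb R^3$, where $\rho>0$.

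If $F$ is continuous and $|F-\Phi_0|\le\rho$, then the range of $F$ contains $B(y_0,\rho)$. Indeed, for $y\in B(y_0,\rho)$, Brouwer's theorem applies to the self-mapping $v\mapsto y+v-F(\Psi v)$ of $B(y_0,2\rho)$. Put $\eta_0:=\min\{1/50,\rho/13\}$.

We may assume that $\varepsilon_n=c(\log(n+2))^{-3}$. Suppose that $(x_n)$ follows Hundal's curve within $\eta_0$. After adding $\eta_0(1-2^{-n})/2$ to $t_n$, we have a strictly increasing sequence $(t_n)$ with $|x_n-\gamma(t_n)|\le2\eta_0$. Let $\psi$ be the piecewise affine function with $\psi(t_n)=n$. Then $|x(\psi(t))-\gamma(t)|\le3\eta_0$ for all large $t$. Denote by $n_i$ the first $n$ with $t_n\ge i/2$. These indices are eventually strictly increasing.

For large $k$, the mapping

$$F(\varphi):=\Phi\big(\psi(k-2\varphi_1/\pi),\ \psi(k+2\varphi_2/\pi),\ \psi(k+2\varphi_3/\pi)\big)$$

satisfies $|F-\Phi_0|\le\sqrt3\,(6\eta_0+9\eta_0^2)\le\rho$. Therefore $\Phi([n_{2k-3},n_{2k+2}]^3)$ contains $B(y_0,\rho)$. By Lemma 6,

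$$\sum_{n_{2k-3}\le n<n_{2k+2}}a_n^2\ge\frac{c'}{\log n_{2k+2}}$$

with $c'>0$ independent of $k$. Each $n$ occurs in at most three of these sums, so Lemma 3 implies that

$$\sum_{k\text{ large}}\frac1{\log n_{2k+2}}<\infty. \tag{9}$$

On the other hand, the orbit cannot linger. Let $i$ be large and $n_i\le n<n_{i+1}$. Then $\langle\gamma(t_{n_i}),\gamma(t_n)\rangle\ge1/\sqrt2$ and $\langle\gamma(t_0),\gamma(t_n)\rangle=0$. Using Lemma 3 once more, we obtain

$$\frac12\le\langle x_{n_i}-x_0,x_n\rangle\le s\varepsilon_n^{-1/2}a_n\sum_{l<n_i}a_l\le Aa_n\sqrt{n_i/\varepsilon_n}.$$

Here and below, $A$ denotes constants independent of $i$ and $n$. Squaring and summing over $n$ gives $(n_{i+1}-n_i)\varepsilon_{n_{i+1}}\le An_i$. Thus $L_i:=\log n_i$ satisfies

$$L_{i+1}\le L_i+3\log L_{i+1}+A.$$

For large $i$ this implies first $L_{i+1}\le2L_i$, and then $L_{i+1}\le L_i+4\log L_i$. Hence $L_i/\log L_i$ eventually increases by at most $4$ at each step, and $L_i=O(i\log i)$. This contradicts (9). □

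The operators in Theorem 2(a) are essential, at least when $s\le1$. For two sets alone, no lower bound on the weights is needed, although the limit need not then be a solution.

**Proposition 7.** *Let the problem be symmetric, with $m=2$, $T_1=T_2=I$ and $\Omega=H$, and let $s\le1$. Then the sequence (2) converges strongly for every choice of weights.*

*Proof.* Write $\delta_j=|v_{j,n}|$, $\delta=\delta_1+\delta_2$ and $\beta_j=sw_{j,n}$, and mark values at time $n+1$ by a plus sign. Estimating $|x_{n+1}-P_{Q_j}x_n|$, we find that

$$\delta_1^+\le(1-\beta_1)\delta_1+\beta_2\delta_2,\qquad\delta_2^+\le(1-\beta_2)\delta_2+\beta_1\delta_1.$$

So $\delta$ is nonincreasing, and $\beta_1\delta_1\le\beta_2\delta_2+(\delta-\delta^+)+(\delta_2^+-\delta_2)$. Multiplying by $\delta_2\le|x_0|$ gives

$$\beta_1\delta_1\delta_2\le sa_n^2+|x_0|(\delta-\delta^+)+\tfrac12\big((\delta_2^+)^2-\delta_2^2\big).$$

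Hence $\beta_1\delta_1\delta_2$ is summable over $n$. The same holds for $\beta_2\delta_1\delta_2$, and therefore for $(\beta_1\delta_1+\beta_2\delta_2)\delta$. Since $\delta$ is nonincreasing, the right-hand side of (3) is bounded, for all $n>i$, by the $i$th term of a fixed convergent series. The identity in (5) now shows that $(x_n)$ is a Cauchy sequence. □

The hypothesis $\Omega=H$ cannot be dropped here. Each of our operators $T_j^*T_j$ is the compression to $H\oplus\{0\}$ of an orthogonal projection in $H\oplus H$. Take the kernels of these projections as the constraint sets, and put $\Omega=H\oplus\{0\}$. The iterates remain the same. Thus the examples in Theorems 1(b) and 2(a) can also be realized with identity operators, all the sets (including $\Omega$) being closed subspaces.

Finally, Theorem 2(b) excludes orbits near Hundal's curve, not all divergent orbits. Its proof uses the corners of that curve. Lemma 6 gives no information about smooth curves whose inner products depend only on the difference of the parameters (cf. the Gaussian curve in [3]). For two constraints and $\varepsilon_n\asymp(\log n)^{-\alpha}$, we have shown that symmetry forces strong convergence if $\alpha\le2$ and does not if $\alpha>3$. We do not know whether divergent orbits of a different shape exist when $2<\alpha\le3$.
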